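# Residual Sort: Sorting Arbitrary Real Keys with $O(n)$ Expected Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Sort algorithms use arithmetic and rounding to sort faster than comparisons allow. Sato and Matsui proved that their PCF Learned Sort has expected complexity $O(n\log\log n)$ when the keys are independent samples from a density bounded above and below. We remove every assumption on the input and lower the bound to the optimal $O(n)$. Our algorithm, Residual Sort, uses only unit-cost arithmetic, comparisons and the floor function. For any fixed $\varepsilon>0$, it rounds only to integers of $n^{\varepsilon}$ bits, however large or close together the keys are. More generally, rounding to $w$ bits gives expected complexity $O(n\log n/\log w)$. We also improve the worst-case bound $O(n\sqrt{\log n})$ that PCF Learned Sort inherits from Han's algorithm. With unrestricted rounding, an exact CDF model gives deterministic complexity $O(n\log\log n)$. In Han's model, which also has shifts, we obtain deterministic complexity $O(n)$.

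## 1 Introduction

A sorting algorithm that computes with its keys can avoid the $\Omega(n\log n)$ comparison bound. Learned Sort (Kraska et al., 2019; Kristo et al., 2020) does so by fitting a model of the cumulative distribution function (CDF) and rounding its predictions to bucket numbers.

Sato and Matsui (2025) proved two guarantees for this approach. Their PCF Learned Sort has expected complexity $O(n\log\log n)$ if the keys are independent with a common density $f$ satisfying $0<\sigma_1\le f\le\sigma_2<\infty$ on its domain. Its worst-case complexity is $O(n\sqrt{\log n})$ if the algorithm of Han (2020) is its fallback. They leave broader classes of distributions as an open direction. This is the essential question, because under their assumption ordinary bucket sort already takes linear expected time (Devroye and Klincsek, 1981).

We propose Residual Sort, which sorts **every** array of $n$ reals with expected complexity $O(n)$. The expectation is over the algorithm's coin flips alone. The bound therefore covers heavy tails, atoms, dependent keys and adversarial inputs. We also give two deterministic algorithms. The table compares the results, all of which count exact real operations at unit cost.

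| Algorithm | Input | Rounding | Shifts | Complexity |
|---|---|---|---|---|
| PCF Learned Sort | i.i.d., $\sigma_1\le f\le\sigma_2$ | $O(\log n)$ bits | no | $O(n\log\log n)$ expected |
| Bucket sort | as above | $O(\log n)$ bits | no | $O(n)$ expected |
| Han (2020) | arbitrary | unrestricted | yes | $O(n\sqrt{\log n})$ worst case |
| **Theorem 3.6** | arbitrary | $n^\varepsilon$ bits | no | $O(n)$ expected |
| **Theorem 3.8** | arbitrary | unrestricted | no | $O(n\log\log n)$ worst case |
| **Theorem 3.9** | arbitrary | unrestricted | yes | $O(n)$ worst case |

Theorem 3.6 is the main result. Its difficulty is that no number of leading digits depending only on $n$ separates arbitrary reals, so we cannot round the keys and call an integer sort. Instead, we learn a tree of approximations to the keys by reading two weighted sums of the approximation errors.

Section 2 covers earlier work. Section 3 presents the algorithms and their guarantees. Section 4 discusses their scope, and Section 5 concludes. Appendix A contains the deferred proofs.

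## 2 Related Work

Our question comes from the theory of Learned Sort (Section 2.1). The closest earlier results concern non-comparison sorts (Section 2.2). We also borrow several techniques (Section 2.3).

### 2.1 Algorithms with Machine Learning

Independently of Sato and Matsui, Zeighami and Shahabi (2024) proved an $O(n\log\log n)$ expected bound for learned sorting under distributional assumptions. They obtain $O(n)$ when the distribution is approximately known and can be evaluated in constant time. Our algorithms need neither a distribution nor advice.

### 2.2 Non-Comparison Sorts

For integers that fit in a $w$-bit word, fusion trees (Fredman and Willard, 1993; Pătraşcu and Thorup, 2014) sort in $O(n+n\log n/\log w)$ time. Signature sort takes linear expected time when $w\ge\log^{2+\varepsilon}n$ (Andersson et al., 1995). Theorem 3.6 attains the fusion-tree bound for real keys, which need not fit in any word.

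Unbounded integers can be sorted in linear time if shifts and bitwise operations have unit cost (Paul and Simon, 1980; Kirkpatrick and Reisch, 1984). With only arithmetic and integer division, the bound of Kirkpatrick and Reisch grows with the size of the keys.

For real keys, Han (2020) gives an order-preserving conversion to integers in $O(n\sqrt{\log n})$ time, and names linear-time conversion as a goal. Better bounds in his model follow from classical tools: find the smallest gap, round at that scale, and sort the resulting integers. The closest-pair methods of Rabin (1976) and Fortune and Hopcroft (1979) lead in this way to $O(n)$ expected and $O(n\log\log n)$ deterministic time, respectively. We regard both consequences as known and compare with them in Section 4.

### 2.3 Techniques

Identifying a coordinate from the ratio of two weighted sums is standard in sparse recovery (e.g., Eppstein and Goodrich, 2011). Making one term dominant by random weights follows the isolation method of Mulmuley et al. (1987). Treating widely separated scales one at a time is in the spirit of Frank and Tardos (1987).

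Lemma 3.3 is a batched form of sorting with a $k$-sorter (Beigel and Gill, 1990), proved by regular sampling (Shi and Schaeffer, 1992). Lemma 3.2 uses Chinese-remainder packing and digit extraction, as in homomorphic encryption (Gentry et al., 2012; Smart and Vercauteren, 2014).

Constant-time polynomial evaluation by integer division goes back to Bshouty, Mansour, Schieber and Tiwari. It is presented by Lürwer-Brüggemeier and Ziegler (2008), who also use the field-widening step of Appendix A.6. Our CDF model is a variant of inverse-distance interpolation (Shepard, 1968). The bucket splitting in Theorem 3.8 follows exponential search trees (Andersson, 1996).

## 3 Methods

Section 3.1 fixes the machine model. Section 3.2 reduces sorting to a problem on small arrays, and Section 3.3 solves that problem. Section 3.4 treats deterministic sorting.

### 3.1 Notation and Setup

The input is $\boldsymbol x\in\mathbb R^n$, possibly with repeated values. We use a real RAM on which $+,-,\times,/$, comparisons, memory accesses and coin flips have unit cost.

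The machine has *rounding width* $w$ if it can also compute $\lfloor z\rfloor$ at unit cost whenever $|z|\le2^w$. Rounding is *unrestricted* if $w=\infty$. We compute $a\bmod b$ as $a-b\lfloor a/b\rfloor$. No shifts or bitwise operations are assumed, except in Theorem 3.9.

Like Sato and Matsui, we use a fallback *standard sort*. It may be any algorithm for the machine at hand with worst-case complexity $O(nU(n))$, where $U$ is non-decreasing and $1\le U(n)\le n$. Merge sort is always available.

### 3.2 Batched Sorting Framework

The framework separates operations on real keys from discrete computation. Only the former have to be used sparingly.

**Definition 3.1.** A *protocol* for $k$ keys consists of $O(k)$ real registers, the first $k$ holding the keys, and a *controller*. The controller is a Turing machine that receives $k$ and $k^{O(1)}$ random bits and runs for $k^{O(1)}$ steps. It issues $O(k)$ instructions, each of one of these kinds:

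- apply an arithmetic operation to named registers;
- load an integer of $k^{O(1)}$ bits into a register;
- ask for the sign of a register;
- ask for the floor of a register of absolute value at most $2^{k^{O(1)}}$;
- output an index.

A run is aborted if it would divide by zero or exceed one of these bounds.

**Lemma 3.2.** *For every protocol there is a constant $C\ge1$ such that the following holds for all large $k$. Any $m$ instances can be run, with common random bits, in $O(mk+k^C)$ operations with rounding width $k^C$.*

The idea is to store the states of many controllers as residues of one integer. One modular multiplication then evaluates a Boolean gate for all of them. The proof is in Appendix A.1.

**Lemma 3.3.** *For $8\le k\le n$, sorting $n$ keys reduces deterministically to $O(\log n/\log k)$ passes. Each pass performs $O(n)$ operations and requests the sorting of one batch of $O(n/k)$ arrays of length at most $k$.*

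A pass merges about $\sqrt k$ sorted runs at a time by cutting them into short slabs. The proof is in Appendix A.2.

### 3.3 Residual Sort

**Algorithm description.** Let $k\ge4$ be a power of two, and let the keys be $x_1,\dots,x_k$. Put
$$T=k^6,\qquad R=k^{14},\qquad G=2^{2T}.$$
Draw $\theta\in\{1,\dots,T\}$ and $s_1,\dots,s_k\in\{1,\dots,R\}$ independently and uniformly. They define a tolerance $\tau=2^{-\theta}$ and weights $\rho_i=2^{s_i}$.

Let $D$ be the set of nonzero distances $|x_a-x_b|$. The draw is *good* if, for all $d,d'\in D$ and all $i\ne j$,
$$\frac{\rho_i d}{\rho_j d'}\notin[1/G,\,G],\qquad\qquad \frac d{d'}\notin[\tau/8,\,8\tau].\tag{1}$$

We first describe an *ideal process*, ignoring its cost. It grows a rooted tree whose vertices are indices, starting from the root $1$. Every index $i$ has a *host* vertex $h(i)$, initially $1$, and a *residual*
$$y_i=x_i-x_{h(i)}.$$
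A vertex $j$ with parent $p$ has *offset* $d_j=x_j-x_p$. We say that $i$ is *near* $j$ if $|x_i-x_j|\le\tau|d_j|$. While some residual is nonzero, the process makes the following step.

1. Choose the index $i$ maximizing $\rho_i|y_i|$. The maximum $\mu$ is the *value* of the step.
2. If $i$ is near a child of $h(i)$, let $j$ be the oldest such child. Otherwise add $j=i$ to the tree as a child of $h(i)$.
3. Set $h(i)=j$. This replaces $y_i$ by $y_i-d_j$.

A vertex is its own host, so it is never chosen again.

At the end, define the list of each vertex $v$ recursively. First come the lists of its children with negative offset, then the indices hosted at $v$, then the lists of its children with positive offset. Children are taken in increasing order of offset.

**Lemma 3.4.** *For every input, the draw is good with probability at least $1-1/k$. For a good draw, the ideal process makes fewer than $k^2$ steps, their values are non-increasing, and the list of the root is sorted by key.*

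The second condition in (1) places sibling subtrees in disjoint intervals. The proof is in Appendix A.3.

**Lemma 3.5.** *There is a protocol that outputs the list of the root whenever the draw is good.*

The process may take quadratically many steps, but the protocol has only $O(k)$ instructions. It works with the two sums
$$S_0=\sum_i\rho_iy_i,\qquad S_1=\sum_i i\rho_iy_i.\tag{2}$$
By (1), one index dominates both sums. Thus $S_1/S_0$ reveals the next index, and $S_0$ approximates its residual.

The controller reads the leading $k^{O(1)}$ bits of each sum and simulates steps on these approximations. It needs instructions only when a vertex is created. When the value drops sharply, no existing offset can be used again. The controller then updates the exact sums, handling all uses of an offset by one multiplication per sum, and reads them at the new scale. All this work is charged to the at most $k-1$ offsets. The proof is in Appendix A.4.

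*Residual Sort* performs the passes of Lemma 3.3. It pads the arrays of each batch to length $k$ with dummy keys and runs the protocol on them by Lemma 3.2, with fresh random bits in each pass. It checks that each output is a sorting permutation. If the check fails or the run was aborted, it applies the standard sort to that array. It then discards the dummy keys.

**Expected and worst-case complexity.** The lemmas combine to give our main theorem.

**Theorem 3.6.** *Let $\log_2n\le w\le n$. With rounding width $w$, Residual Sort always sorts correctly, and on every input $\boldsymbol x\in\mathbb R^n$ its expected complexity is*
$$O\!\left(\frac{n\log n}{\log w}\right).$$
*In particular, for fixed $0<\varepsilon\le1$ and $w=n^\varepsilon$, the expected complexity is $O(n)$ and the worst-case complexity is $O(nU(n))$.*

*Proof.* Take $C$ from Lemma 3.2 for the protocol of Lemma 3.5. Let $k$ be the largest power of two with $k^C\le w$. Since $w\ge\log_2n$, the lemmas apply for all large $n$. Moreover, $\log k=\Theta(\log w)$ and $k^C\le n$.

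The checks guarantee correctness and cost $O(k)$ per array. By Lemmas 3.2 and 3.3, a pass costs $O(n)$ apart from calls to the standard sort.

Condition on the earlier passes. By Lemmas 3.4 and 3.5, each array needs the standard sort with probability at most $1/k$. Such a call costs $O(kU(k))=O(k^2)$. Hence a pass has expected cost $O(n)$ and worst-case cost $O(nU(n))$. There are $O(\log n/\log w)$ passes. ∎

### 3.4 Deterministic Guarantees

**An exact CDF model.** The piecewise constant model of Sato and Matsui is accurate only for well-spread keys. With unrestricted rounding, a rational function gives a model with the same asymptotic training and inference costs and no error.

**Lemma 3.7.** *Suppose rounding is unrestricted. From sorted reals $z_1<\dots<z_m$, one can build in $O(m)$ operations a model that returns $|\{j:z_j\le x\}|$ for any real $x$ in $O(1)$ operations.*

The model is a weighted average of gap numbers in which the gap containing $x$ dominates. Its numerator and denominator are each evaluated by one remainder operation. The proof is in Appendix A.5.

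**Theorem 3.8.** *With unrestricted rounding, any $n$ reals can be sorted deterministically in $O(n\log\log n)$ operations.*

*Proof.* Use merge sort if $n<100$. Otherwise put $\delta=\lceil\sqrt n\rceil$. Maintain a sorted array of pivots, initially empty, together with its model from Lemma 3.7. Keep one bucket for each pivot value and one for each open interval that the pivots determine. Insert the keys one by one, at cost $O(1)$ each.

When an interval bucket reaches $2\delta$ keys, make their median a pivot, split the bucket, and retrain the model. The two new interval buckets have at most $\delta$ keys each. Every split is thus preceded by at least $\delta$ insertions into the bucket being split, so there are at most $n/\delta\le\sqrt n$ splits. With linear-time selection (Blum et al., 1973), each costs $O(\sqrt n)$.

Bucketing therefore costs $O(n)$ and leaves interval buckets with fewer than $2\delta\le n^{3/4}$ keys. Sort these recursively and concatenate all buckets. The recursion has $O(\log\log n)$ levels of cost $O(n)$ each. ∎

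**Han's model.** Han (2020) allows unrestricted rounding and also the shift $i\mapsto2^i$ at unit cost. In that model the optimal bound holds without randomness.

**Theorem 3.9.** *With unrestricted rounding and unit-cost shifts, any $n$ reals can be sorted deterministically in $O(n)$ operations.*

The algorithm is an insertion sort that keeps rational separators between the keys in packed integers, following Paul and Simon (1980). When a new key needs more precision, all separators are widened at once, and no old key has to be reread except its neighbor. The proof is in Appendix A.6.

## 4 Discussion

**Comparison with Sato and Matsui (2025).** Theorem 3.6 removes their distributional assumption and their $\log\log n$ factor. It uses the same kinds of operations, but wider rounding than their bucketing step, which needs only $O(\log n)$ bits. Theorem 3.9 replaces their worst-case bound $O(n\sqrt{\log n})$ by $O(n)$ in the model that their bound already requires. Both linear bounds are optimal, since every key must be read.

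**Comparison with rounding at the smallest gap.** The known randomized route of Section 2.2 needs shifts or bitwise operations. It also rounds numbers whose length is not bounded by any function of $n$. Theorem 3.6 needs neither.

The second difference matters because unrestricted rounding lets an arithmetic RAM solve PSPACE problems in polynomial time (Bertoni et al., 1985). A floor of width $n^\varepsilon$ can be simulated by binary search in $O(n^\varepsilon)$ operations. Our machine is therefore polynomially equivalent to the real RAM with no rounding.

On the deterministic side, Theorem 3.8 removes the shifts from the known route, and Theorem 3.9 removes its $\log\log n$ factor.

**Limitations.** The results count exact operations on very long numbers, and the constants are large. They do not predict running time on hardware, so we report no experiments. They also give no linear-time sort for the word RAM. We do not settle whether rounding width $O(\log n)$ suffices to sort arbitrary reals in linear expected time.

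## 5 Conclusion

Arithmetic and rounding to $n^\varepsilon$ bits suffice to sort any $n$ reals with expected complexity $O(n)$. In Han's model, the same bound holds deterministically. In these models, optimal sorting needs no assumption on the data.

## A Proofs

Appendices A.1–A.4 prove the lemmas behind Theorem 3.6. Appendices A.5 and A.6 complete the deterministic results.

We use the following fact in A.1 and A.5. If $\varphi$ is a polynomial with integer coefficients and $a<Z$ are integers, then $Z-a$ divides $\varphi(Z)-\varphi(a)$. Hence
$$0\le\varphi(a)<Z-a\quad\Longrightarrow\quad\varphi(a)=\varphi(Z)\bmod(Z-a).\tag{3}$$
Once $\varphi(Z)$ is stored, such an evaluation costs $O(1)$ operations.

### A.1 Proof of Lemma 3.2

**Claim.** *Let $f$ map $\ell$-bit integers to $\ell$-bit integers and be computable in $\ell^{O(1)}$ bit operations. For large $\ell$ there is $t=\ell^{O(1)}$ such that, after $\ell^{O(1)}$ preprocessing, $f$ can be applied to any $t$ arguments in $O(t)$ operations. All integers involved have $\ell^{O(1)}$ bits.*

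*Preprocessing.* By the usual simulation of Turing machines by circuits, construct in polynomial time a NAND circuit that maps $\ell$-bit numbers $p,\delta_0,\dots,\delta_{\ell-1}$ to
$$f\Big(\sum_r\delta_rp^r\bmod2^\ell\Big).$$
Let $t$ be the larger of $\ell^3$ and the size of this circuit. Let $p_1<\dots<p_t$ be the first $t$ primes. For large $\ell$ we have $p_t<2^\ell$.

Put $P=\prod_ip_i$ and $Q=P^\ell$. Call $X\bmod p_i^\ell$ the $i$-th *lane* of an integer $X$. Addition and multiplication modulo $Q$ act on each lane separately. By the Chinese remainder theorem, compute in $[0,Q)$:

- for each $i$, the integer $e_i$ whose $i$-th lane is $1$ and whose other lanes are $0$;
- the integer $c$ with $c\equiv P/p_i\pmod{p_i^\ell}$ for all $i$;
- for each $0\le b<\ell$, the integer whose $i$-th lane is bit $b$ of $p_i$, for all $i$.

For each $b$, also construct a polynomial $\varphi_b$ of degree less than $p_t$, with coefficients in $[0,P)$, such that
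$$\varphi_b(z)\equiv\text{bit $b$ of }(z\bmod p_i)\pmod{p_i}\qquad\text{for all integers $z$ and all $i$.}$$
To do so, interpolate over each field $\mathbb F_{p_i}$ and combine the coefficients by the Chinese remainder theorem.

For $0\le X<Q$ we have $0\le\varphi_b(X)\le Q^{p_t+1}$. Store $\varphi_b(Z)$ for $Z=Q^{p_t+2}$, so that (3) evaluates $\varphi_b(X)$ in $O(1)$ operations. All of this preprocessing has polynomial bit complexity.

*Extracting bits.* Let $\psi(z)=3z^2-2z^3$. We have $\psi(z)=z^2(3-2z)$ and $1-\psi(z)=(1-z)^2(1+2z)$. Thus, for $\beta\in\{0,1\}$, the congruence $z\equiv\beta\pmod{p^j}$ implies $\psi(z)\equiv\beta\pmod{p^{2j}}$.

Starting from $\varphi_b(X)$, apply $\psi$ modulo $Q$ a total of $\lceil\log_2\ell\rceil$ times. The result $B_b(X)$ has bit $b$ of $X\bmod p_i$ in lane $i$, for every $i$.

*Evaluation.* Given arguments $A_1,\dots,A_t$, set $X=\sum_iA_ie_i\bmod Q$. For $r=0,\dots,\ell-1$, we maintain the invariant
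$$X\equiv\lfloor A_i/p_i^r\rfloor\pmod{p_i^{\ell-r}}\qquad\text{for all }i.$$
In round $r$, compute and save all $B_b(X)$. Their $i$-th lanes are the bits of digit $r$ of $A_i$ in base $p_i$. The integer $X'=X-\sum_b2^bB_b(X)$ is divisible by every $p_i$, and hence by $P$. Replace $X$ by $c\,(X'/P)\bmod Q$. This is congruent to $X'/p_i$ modulo $p_i^\ell$, which gives the invariant for $r+1$.

Since $A_i<2^\ell\le p_i^\ell$, we now have all digits of every $A_i$, as well as the bits of $p_i$. Evaluate the circuit in all lanes, computing the NAND of $X$ and $Y$ as $(1-XY)\bmod Q$. Add the outputs with weights $2^b$. Lane $i$ of the sum is $f(A_i)$, and one remainder operation extracts it. The total cost is $O(t+\ell^2\log\ell)=O(t)$. This proves the claim.

*Running the protocols.* Encode a controller's configuration, its pending instruction and the reply in fixed fields of one $\ell$-bit integer, where $k\le\ell\le k^{O(1)}$. Signed fields are stored with an offset. Given precomputed powers of two, a field can be read or replaced in $O(1)$ operations.

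Let $f$ advance the controller to its next instruction, leaving halted controllers unchanged. With a clock, $f$ is computable in polynomial time on all arguments. All instances share one initial configuration, which is built in $k^{O(1)}$ operations.

In each of $O(k)$ rounds, apply $f$ to all instances, $t$ at a time, padding the last group. Then check and execute each instance's instruction in $O(1)$ operations. The total cost is $O(k(m+t))+k^{O(1)}$. Every rounded number has absolute value at most $2^{k^{O(1)}}$. A sufficiently large $C$ gives the lemma. ∎

### A.2 Proof of Lemma 3.3

Let $q=\lfloor\sqrt{k/2}\rfloor\ge2$. The first pass sorts consecutive blocks of at most $k$ keys, producing $\lceil n/k\rceil$ runs. Each later pass merges the runs in groups of at most $q$. There are $O(\log n/\log k)$ passes.

Consider a group with $N$ keys. Break ties by run number and then by position in the run. Mark every $q$-th key of each run. Merge the marked keys with a heap, at cost $O((N/q)\log q+q)$, and take every $q$-th of them as a splitter. The splitters cut the keys into at most $N/q^2+1$ consecutive *slabs*, each splitter being the last key of its slab. Scanning each run against the splitters forms the slabs in $O(N+q)$ operations.

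A slab contains at most $q$ marked keys. A run that contributes $a$ marked keys to it contributes fewer than $(a+1)q$ keys in all. So the slab has at most $2q^2\le k$ keys. Sorting the slabs and concatenating them completes the merge.

A pass has at most $\lceil n/k\rceil$ groups. It therefore costs $O(n)$ and produces $O(n/k)$ slabs, all available before any of them is sorted. ∎

### A.3 Proof of Lemma 3.4

*Probability.* We have $|D|\le k^2/2$. Fix $d,d'$, a pair $i<j$, and $s_j$. At most $4T+1$ values of $s_i$ violate the first condition of (1). At most $7$ values of $\theta$ violate the second. The draw is therefore bad with probability at most
$$\frac{k^4}{4}\left(\frac{k^2}{2}\cdot\frac{4T+1}{R}+\frac7T\right)\le\frac{19}{8k^2}\le\frac1k.$$

From now on let the draw be good. For every index $i$ and non-root vertex $j$,
$$|x_i-x_j|\le\tau|d_j|/8\ \text{ if $i$ is near $j$},\qquad |x_i-x_j|>8\tau|d_j|\ \text{ otherwise}.\tag{4}$$

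*Steps.* Suppose $i$ is near a child $j$ of $h(i)$, which includes the case of a newly created $j=i$. Since $\tau\le1/2$, we have $|y_i-d_j|\le|d_j|/16$. Since also $\rho_i\ge2$, it follows that
$$|y_i-d_j|<|y_i|\qquad\text{and}\qquad|d_j|\le2|y_i|\le\rho_i|y_i|.\tag{5}$$
Thus a step shrinks one residual and leaves the others unchanged, so the values are non-increasing. Each step moves one host one level down a tree with at most $k$ vertices. Hence there are at most $k(k-1)$ steps.

*Order.* At the end, each key equals the key of its host. If the final host of $i$ lies in the subtree of a non-root vertex $j$, then $j$ was the host of $i$ at some time. By (4), $x_i$ lies in the closed interval $I_j$ with center $x_j$ and radius $\tau|d_j|/8$. This interval does not contain the key of the parent of $j$.

Let $j'$ be a younger sibling of $j$, and put $\Delta=|x_j-x_{j'}|$. When $j'$ was created it was not near $j$, so
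$$\Delta=|d_j-d_{j'}|>8\tau|d_j|.\tag{6}$$
Since $|d_{j'}|\le|d_j|+\Delta$, the radii of $I_j$ and $I_{j'}$ sum to at most $\tau|d_j|/4+\tau\Delta/8<\Delta$. The intervals of siblings are therefore disjoint and ordered as their offsets. By induction from the leaves, every list is sorted. ∎

### A.4 Proof of Lemma 3.5

Put
$$W=(R+1)k^2+4R,\qquad\eta=2k^2/G.$$
Since $2^T\ge200k^3$, we have $\eta\le\tau/(100k)$.

**The protocol.** First compute the sums (2) in two registers, with $O(k)$ instructions. The controller stores the tree and the hosts, and works in *epochs*. Throughout, $S_0$ and $S_1$ denote the true current sums. The two registers are brought up to date only between epochs.

*Starting an epoch.* If $S_0=0$, output the list of the root, as explained below, and stop. Otherwise compute the unit $u=|S_0|/2^W$, which stays fixed during the epoch. Ask for the integers
$$a_0=\lfloor S_0/u\rfloor,\qquad a_1=\lfloor S_1/u\rfloor.$$

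*Simulating steps.* Repeat the following.

1. Let $i$ be the integer nearest to $a_1/a_0$.
2. Among the children of $h(i)$ created in this epoch, take the oldest $j$ with $|a_0/\rho_i-b_j|\le\tau|b_j|$. Here $b_j$ is the integer recorded when $j$ was created.
3. If there is none, create the child $j=i$. Compute $d_j=x_i-x_{h(i)}$ in a register, and ask for $b_j=\lfloor d_j/u\rfloor$.
4. Set $h(i)=j$, and replace $a_e$ by $a_e-i^e\rho_ib_j$ for $e=0,1$.
5. If the new $|a_0|$ is less than $2^{-R-1}$ times its value before this step, end the epoch.

*Ending an epoch.* For each vertex $j$ created in the epoch and for $e=0,1$, load the integer $N_{e,j}=\sum i^e\rho_i$. The sum is over the indices $i$ that were moved to $j$ during the epoch, including $j$ itself. Subtract $N_{e,j}d_j$ from the register for $S_e$. Both registers are now exact.

**Correctness.** Let the draw be good. We show by induction on the steps that the protocol follows the ideal process. We also show that the first step of an epoch has a value smaller than $|d_j|$ for every non-root vertex $j$ of an earlier epoch.

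*Dominance.* Let $\mu=\rho_i|y_i|>0$ be the current maximum. Every nonzero residual has absolute value in $D$. By (1), every other weighted residual is at most $\mu/G$ in absolute value. Hence
$$|S_e-i^e\rho_iy_i|\le k^2\mu/G\qquad(e=0,1).\tag{7}$$
In particular, $S_0=0$ exactly when the ideal process has finished.

*Precision.* Each floor has error less than $1$, and fewer than $k^2$ steps are made. So throughout an epoch,
$$|a_e-S_e/u|\le1+k^3\,2^R\le2^{2R}.\tag{8}$$
An epoch starts with $|a_0|=2^W$. By rule 5, every step is attempted with
$$|a_0|\ge2^{W-(R+1)k^2}=2^{4R}.$$
Then (8) gives $S_0\ne0$, so the ideal process does have a next step. By (7) and (8), its value satisfies
$$\mu\ge2^{4R-1}u.\tag{9}$$
Thus $2^{2R}u\le2^{1-2R}\mu\le\mu/G$. For the index $i$ of the ideal step, (7) and (8) now give
$$|ua_e-i^e\rho_iy_i|\le\eta\mu\qquad(e=0,1).\tag{10}$$

*The index.* By (10),
$$\left|\frac{a_1}{a_0}-i\right|\le\frac{(k+1)\eta}{1-\eta}<\frac12.$$
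So rule 1 finds the correct index.

*The child.* Let $j$ be a child of $h(i)$ from an earlier epoch. The induction hypothesis and the monotonicity of the values give $|d_j|>\mu$. By (5), $i$ is not near $j$, so $j$ may be ignored.

Now let $j$ be any vertex created in this epoch. The step that created it had value $\rho_j|d_j|$. Applying (9) to that step gives
$$|d_j|\ge2^{3R-1}u,\qquad\text{and so}\qquad|ub_j-d_j|\le u\le\eta|d_j|.\tag{11}$$
Suppose $j$ is a child of $h(i)$, and put $\Delta=|y_i-d_j|=|x_i-x_j|$. By (10), $|ua_0/\rho_i-y_i|\le\eta|y_i|\le\eta(\Delta+|d_j|)$. Therefore $u|a_0/\rho_i-b_j|$ differs from $\Delta$ by at most $\eta\Delta+2\eta|d_j|$.

By (4), $u|a_0/\rho_i-b_j|$ is thus at most $\tau|d_j|/2$ if $i$ is near $j$, and at least $2\tau|d_j|$ otherwise. By (11), the threshold $u\tau|b_j|$ lies strictly between these bounds. So rules 2–4 agree with the ideal step.

*The end of an epoch.* Let $\mu$ be the value of the last step of the epoch, and let $\mu'$ be the maximum weighted residual after it. Rule 5 and (7)–(10) give
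$$(1-\eta)\mu'\le|S_0|\le\big(2^{-R-1}(1+\eta)+2^{1-2R}\big)\mu.$$
Hence $\mu'<2^{-R}\mu$. Every existing non-root vertex $j$ was created by a step of value $\rho_j|d_j|\ge\mu$. Consequently,
$$|d_j|\ge2^{-R}\mu>\mu'.\tag{12}$$
This completes the induction.

**Output.** To form the list of the root, the controller needs the signs of the offsets and the order of the offsets of siblings. By (11), $d_j$ has the sign of $b_j$.

For siblings from the same epoch, (6) and (11) give $|d_j-d_{j'}|>u$. So $b_j$ and $b_{j'}$ are distinct and ordered as the offsets are. If $j'$ is from a later epoch than $j$, then (5) and (12) give $|d_{j'}|<|d_j|$, so the sign of $d_j$ decides the order. The controller can therefore output the list without further questions.

**Cost.** The first step of each epoch creates a vertex, so there are at most $k-1$ epochs. An epoch uses $O(1)$ instructions, plus $O(1)$ for each vertex it creates. With initialization and output, the total is $O(k)$.

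At the start of an epoch, (7) gives $\mu\le2|S_0|=2^{W+1}u$. Also $|S_1|\le k^2\mu$, and by (5) every offset created in the epoch is at most $\mu$ in absolute value. So every rounded number has absolute value at most $k^22^{W+1}=2^{k^{O(1)}}$. The controller simulates fewer than $k^2$ steps on integers of $k^{O(1)}$ bits, which takes polynomial time. All requirements of Definition 3.1 hold. ∎

### A.5 Proof of Lemma 3.7

If $m\le1$, or $x<z_1$, or $x\ge z_m$, comparisons give the answer. Assume otherwise.

*Reduction to integers.* Let $M=1/\min_j(z_{j+1}-z_j)$. Put
$$q_j=2\lfloor M(z_j-z_1)\rfloor\quad(1\le j\le m),\qquad H=q_{m+1}=q_m+2\ge4.$$
These are strictly increasing even integers with $q_1=0$. Represent $x$ by the odd integer $a=2\lfloor M(x-z_1)\rfloor+1$. There is a unique $j$ with $q_j<a<q_{j+1}$. Then $z_i<x$ for $i<j$ and $z_i>x$ for $i>j$. So the answer is $j$ if $z_j\le x$, and $j-1$ otherwise. It remains to find $j$.

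*The model.* For $1\le g\le m$, let
$$\omega_g(t)=\frac1{t-q_g}-\frac1{t-q_{g+1}}=\frac{q_g-q_{g+1}}{(t-q_g)(t-q_{g+1})}.$$
At $t=a$, the weight $\omega_j$ is positive and all others are negative. Their sum telescopes to $1/a+1/(H-a)>0$. Hence
$$\sum_{g\ne j}|\omega_g(a)|<\omega_j(a).$$
In particular, at most one $g\ne j$ has $|\omega_g(a)|>\omega_j(a)/2$. Call it the *rival*.

Put $r=4m$. For each of the two choices $c_g=4^g$ and $c_g=4^{m-g}$, define
$$\Phi(t)=\frac{\sum_g g\,c_g\,\omega_g(t)^r}{\sum_g c_g\,\omega_g(t)^r}.$$
If there is a rival $g$, one of the choices has $c_g/c_j=4^{-|g-j|}$. Take that choice, or either choice if there is no rival. Since $r$ is even,
$$|\Phi(a)-j|\le\sum_{g\ne j}|g-j|\,\frac{c_g}{c_j}\left(\frac{\omega_g(a)}{\omega_j(a)}\right)^{r}\le\frac14+m^2\,4^{m-1}\,2^{-4m}<\frac12.$$
Round both versions of $\Phi(a)$ to the nearest integer. One result is $j$, and the test $q_j<a<q_{j+1}$ identifies it.

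*Inference.* Let $\Pi(t)=\prod_{g=1}^{m+1}(t-q_g)$. Each $\Pi\omega_g$ is an integer polynomial whose value at $a$ is at most $H^m$ in absolute value. Multiply the numerator and denominator of $\Phi$ by $\Pi^r$. They become integer polynomials whose values at $a$ are positive and at most
$$m^2\,4^m H^{rm}\le Z/4,\qquad\text{where }Z=H^{6m^2}.$$
Since $a<H\le Z/4$, equation (3) evaluates each of the four polynomials at $a$ in $O(1)$ operations from its value at $Z$.

*Training.* Compute $Z$, $Y=Z^{r+1}$ and $Y^r$ by repeated squaring, in $O(\log m)$ operations. For an integer $1\le s\le Z$, equation (3) gives $s^r=Y^r\bmod(Y-s)$. We thus obtain all powers $(Z-q_g)^r$ and $(q_{g+1}-q_g)^r$ in $O(m)$ operations. Another $O(m)$ operations give $\Pi(Z)^r$, all $\omega_g(Z)^r$ and $c_g$, and the four required values at $Z$. ∎

### A.6 Proof of Theorem 3.9

We use the bitwise conjunction $\wedge$ of non-negative integers, which is available at constant cost in this model. Indeed, every Kalmár elementary function is a fixed composition of $x+y$, $x\bmod y$ and $2^x$, with constants and projections (Prunescu et al., 2025, Theorem 1, refining Mazzanti, 2002). Conjunction is computable in polynomial time and is therefore elementary.

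*The structure.* Rescale the keys to lie in $[0,1)$ and insert them one by one. Maintain a partition of $[0,1)$ into cells $[l_i,r_i)$, each containing exactly one distinct inserted value. The first key receives the cell $[0,1)$. Cells have labels $0\le i<n$ and are linked in left-to-right order. Unused labels have $l_i=r_i=0$.

Maintain also a field width $f$, initially $n+1$, and put $F=2^f$ and $M=F/2$. All endpoints will be multiples of $1/M$. Besides the endpoints themselves, store
$$V_l=\sum_iMl_iF^i,\qquad V_r=\sum_iMr_iF^i.$$
For any positive integer $g$, the number
$$E_g=\sum_{0\le i<n}2^{gi}=\frac{2^{gn}-1}{2^g-1}$$
costs $O(1)$ operations. So does changing one field of $V_l$ or $V_r$.

*Locating a key.* For a new key $x$, let $a=\lfloor Mx\rfloor$. If $0\le v\le M$ is an integer, then $M+a-v$ lies in $[0,F)$. Its bit of value $M$ is set exactly when $x\ge v/M$. Therefore
$$\Big[\big((M+a)E_f-V_l\big)\wedge ME_f\Big]-\Big[\big((M+a)E_f-V_r\big)\wedge ME_f\Big]=MF^i,$$
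where $i$ labels the cell containing $x$. Since $i<n<F-1$, we recover $i$ as $\frac{F^i-1}{F-1}\bmod(F-1)$.

Let $z$ be the value stored in that cell. If $x=z$, append $x$ to the cell's list of keys, which completes the insertion.

*Widening.* If $0<M|x-z|<1$, put $f'=(n+1)f+\lceil1/|x-z|\rceil$. Let $V=\sum_iv_i2^{fi}$ be either packed integer. Since $V<2^{nf}$ and $f'-f\ge nf$, the product $VE_{f'-f}$ consists of $n$ disjoint copies of $V$. In copy $i$, the field $v_i$ starts at bit $(f'-f)i+fi=f'i$. Hence
$$\big(VE_{f'-f}\big)\wedge\big((F-1)E_{f'}\big)=\sum_iv_i2^{f'i}.$$
Multiply this by $2^{f'-f}$, replace $f$ by $f'$, and update $F$ and $M$. The packed integers represent the same endpoints as before, and now $M|x-z|\ge1$.

*Splitting.* Once $M|x-z|\ge1$, the point $s=\lfloor M\max(x,z)\rfloor/M$ satisfies $\min(x,z)<s\le\max(x,z)$. Split the cell at $s$ and give the part containing $x$ an unused label. This changes $O(1)$ fields and links and preserves the invariant.

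Each insertion costs $O(1)$ operations. Traversing the linked cells then outputs the keys in sorted order in $O(n)$ operations. ∎
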